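# THE COST OF BELIEF COMMITMENT IN NOISY-OR DIAGNOSIS UNDER THE STRONG EXPONENTIAL TIME HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** In a two-layer noisy-OR network with $k$ positive findings, the belief in any disease can be computed in time $2^k$, ignoring factors polynomial in the size of the network. We show that, under the Strong Exponential Time Hypothesis (SETH), a disease combination within a fixed factor of the most probable one cannot be found in time $k^{(1-\delta)k/2}$ for any $\delta>0$. This holds even if all link probabilities lie between 0.6 and 0.9. A matching algorithm runs in time $k^{(1+o(1))k/2}$ whenever the nonzero link probabilities are bounded below by a positive constant. For fixed $k$ and arbitrary links, relative error $\varepsilon$ can be attained with about $\varepsilon^{-k/2}$ real-number operations, and SETH excludes a smaller exponent.

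## 1. Introduction

A diagnostic program can report to its user in two ways. It can attach a probability to each disease, or it can name one combination of diseases as the best account of the case. A clinician who must write a single treatment plan will often want the second report, and it is natural to ask what that preference costs.

Pearl [1986] calls the first task *belief updating* and the second *belief revision*. He solves both by nearly identical propagation schemes and concludes that revision is no harder than updating. His argument applies when conditional probabilities are given as tables. His diagnostic example, however, uses noisy OR-gates, which are given by one number per link. There he meets a local maximization, his Eq. (33), for which he offers only a greedy heuristic. This paper measures the difficulty hidden in that step.

Finding the best explanation in a general network is NP-hard, even approximately [Shimony 1994; Abdelbar & Hedetniemi 1998], but updating is also hard in general networks. Park & Darwiche [2004] prove hardness where updating is easy, for the different task in which some hypotheses are summed out. For two-layer noisy-OR networks, Quickscore [Heckerman 1989] updates beliefs using $2^k$ products, where $k$ is the number of positive findings. Revision in these networks has been approached by heuristic search [Peng & Reggia 1986] and by approximate message passing [Dedieu et al. 2023]. It contains weighted set cover, but set cover on $k$ elements can be solved with a table of size $2^k$. We know of no earlier lower bound that places revision above Quickscore.

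Call an explanation *$\varepsilon$-best* if its probability is at least $e^{-\varepsilon}$ times the maximum, and let $N$ be the length of the input. Networks are two-layer noisy-OR networks unless stated otherwise. Our main result is the following.

**Theorem 1.** *Assume SETH, and fix $0<\delta<1$ and $C\ge1$. There is an $\eta_0>0$ such that, in each of the following regimes, no algorithm finds $\varepsilon$-best explanations in time*

$$O\big((k/\varepsilon)^{(1-\delta)k/2}\,N^C\big).$$

*(a) $k\ge1$ is fixed and $\varepsilon\in(0,1]$ is part of the input.*

*(b) $k$ varies and $\varepsilon=\varepsilon_0\lceil k^\gamma\rceil$, for fixed rationals $\varepsilon_0>0$ and $0\le\gamma<1$.*

*(c) $k$ varies and $\varepsilon=\varepsilon_0k$, for a fixed rational $0<\varepsilon_0\le\eta_0$.*

*Under the weaker Exponential Time Hypothesis (ETH), time $k^{o(k)}N^C$ is impossible for every fixed $\varepsilon$. The exact problem is NP-hard under Turing reductions already for $k=1$. All these statements hold with no negative findings and with all link probabilities in $[0.6,0.9]$.*

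By (c), under SETH, any algorithm that runs in time $2^{O(k)}\mathrm{poly}(N)$, as Quickscore does, must sometimes miss the best explanation by a factor exponential in $k$. Two algorithms show that the exponent $k/2$ in (a) and (b) cannot be raised for these networks.

**Theorem 2.** *Suppose every nonzero link probability is at least $c$, where $0<c\le\frac12$, and let $0<\varepsilon\le k$. Put $\Lambda=c^{-1}\ln(3k^2/\varepsilon)$. An $\varepsilon$-best explanation can be found deterministically in time*

$$(k/\varepsilon)^{k/2}\,\Lambda^{O(k)}\,\mathrm{poly}(N,1/\varepsilon).$$

*For fixed $c$, in regime (b), this is $(k/\varepsilon)^{(1+o(1))k/2}\mathrm{poly}(N)$.*

**Theorem 3.** *Fix $k$ and $\delta>0$. For arbitrary links and $0<\varepsilon\le1$, an $\varepsilon$-best explanation can be found with $\varepsilon^{-k/2-\delta}N^{O(k)}$ real-number operations. In singly-connected networks of noisy OR-gates, of any depth and with any evidence, $\varepsilon^{-1/2-\delta}\mathrm{poly}(N)$ such operations suffice to find an $\varepsilon$-best instantiation of all variables.*

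## 2. Review of Belief Updating in Noisy-OR Networks

There are $n$ independent diseases with priors $\pi_i\in(0,1)$. Disease $i$, when present, fails to produce finding $j$ with probability $q_{ij}$. The *link probability* is $1-q_{ij}$, and $i$ is *linked* to $j$ if it is nonzero. All parameters are rational. The evidence $e$ says that findings $1,\dots,k$ are present and the others absent; unobserved findings are deleted. We assume $P(e)>0$.

The posterior probability of a disease set $D$ is proportional to

$$V(D)=\prod_{i\in D}r_i\ \prod_{j=1}^k\big(1-Q_j(D)\big),\qquad Q_j(D)=\prod_{i\in D}q_{ij},\tag{1}$$

where $r_i=\frac{\pi_i}{1-\pi_i}\prod_{j>k}q_{ij}$. Diseases with $r_i=0$ are deleted. We write $V^*$ for the maximum of $V$. Quickscore rests on the expansion

$$\sum_DV(D)=\sum_{J\subseteq\{1,\dots,k\}}(-1)^{|J|}\prod_i\Big(1+r_i\prod_{j\in J}q_{ij}\Big).\tag{2}$$

With $a_{ij}=-\ln q_{ij}$, $b_i=-\ln r_i$ and $g(t)=\ln(1-e^{-t})$, Eq. (1) becomes

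$$\ln V(D)=\sum_{j=1}^k g(t_j)-\sum_{i\in D}b_i,\qquad t_j=\sum_{i\in D}a_{ij}.\tag{3}$$

For $t>0$,

$$0<g'(t)=\frac1{e^t-1}\le\frac1t,\qquad e^{-t}\le-g''(t)=\frac1{4\sinh^2(t/2)}\le\frac1{t^2}.\tag{4}$$

SETH states that for every $\delta>0$ there is a $w$ such that $w$-SAT on $v$ variables cannot be solved in time $O(2^{(1-\delta)v})$. ETH states that, for some $\delta>0$, 3-SAT cannot be solved in time $O(2^{\delta v})$. Subset Sum asks whether some of $s$ given positive integers, each at most $T$, add up to $T$. We use three published results.

**Fact 1** [Abboud, Bringmann, Hermelin & Shabtay 2019]. Under SETH, for every $\delta>0$ there is a $\beta>0$ such that Subset Sum cannot be solved in time $O(T^{1-\delta}2^{\beta s})$.

**Fact 2.** Under ETH, there is a $\beta>0$ such that Subset Sum cannot be solved in time $O(T^\beta2^{\beta s})$. This combines sparsification [Impagliazzo, Paturi & Zane 2001] with the textbook reduction from 3-SAT, in which $s$ and $\log T$ are linear in the number of variables and clauses.

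**Fact 3** [Arya, da Fonseca & Mount 2017, Theorem 1.1]. Fix $p\ge3$ and $\delta>0$. From $L$ points in $\mathbb R^p$ one can select $O(\xi^{-(p-1)/2})$ points whose width in every direction is at least $1-\xi$ times that of the whole set. This subset, a *$\xi$-kernel*, is found with $O(L\log(1/\xi)+\xi^{-(p-1)/2-\delta})$ real-number operations.

Only Theorem 3 counts real-number operations, among which we include $\exp$ and $\ln$.

## 3. Belief Commitment with Few Findings

### Encoding a sum in the findings

We shall choose the priors so that Eq. (3) measures how far $g$ falls below its tangents at prescribed points. Such tangents underlie the variational bounds of Jaakkola & Jordan [1999], and Ahmed & Atamtürk [2011] give a related NP-hardness argument for concave utilities. To obtain the exact exponent, we must also spread the information evenly over the findings.

Take a Subset Sum instance and let $Z=sT$, so that every subset sum differs from $T$ by at most $Z$. Write $\{x\}$ for the fractional part of $x$ and $\|x\|$ for its distance to the nearest integer. Rationals $\theta_1,\dots,\theta_k$ have *separation* $\rho>0$ if

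$$\sum_{j=1}^k\|\theta_jz\|^2\ge\rho\qquad\text{for all integers }0<|z|\le Z.\tag{5}$$

Necessarily $\rho\le k$. For an integer $m\ge1$ put $U=m2^{m+1}$ and $\kappa=e^{-m-2}/(8U^2)$.

**Lemma 1.** *From multipliers with separation $\rho$ one can build $m^k$ networks, each with $k$ findings, all positive, and with link probabilities in $[0.6,0.9]$. If the instance is solvable, then in one of these networks every $\kappa\rho$-best explanation exhibits a solution. Each network is written in time $2^{s/m}$ times a polynomial in $m$, $k$, $s$, $\log T$, $\log(2+1/\rho)$ and the length of the multipliers.*

*Proof.* Split the items into blocks $\ell=0,\dots,m-1$ of at most $\lceil s/m\rceil$ items each. Create a disease $i=(\ell,X)$ for each subset $X$ of block $\ell$, and let $\sigma_i$ be the sum of $X$. Set

$$a_{ij}=1+2^{\ell-m}+\{\theta_j\sigma_i\}/U\ \in[1,2].\tag{6}$$

There is one network for each vector of carries $h\in\{0,\dots,m-1\}^k$. With $\chi^*=m+1-2^{-m}$, its priors are determined by

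$$\tau_j=\chi^*+\frac{\{\theta_jT\}+h_j}{U},\qquad b_i=\sum_jg'(\tau_j)\,a_{ij}.\tag{7}$$

Note that $\chi^*\le\tau_j<\chi^*+2^{-m-1}$. We first treat these parameters as exact reals.

Let $K=\sum_j[g(\tau_j)-g'(\tau_j)\tau_j]$. The empty set has $V=0$. For any other $D$, Eq. (3) gives

$$\begin{aligned}K-\ln V(D)&=\sum_j\big[g(\tau_j)+g'(\tau_j)(t_j-\tau_j)-g(t_j)\big]\\&\ge\tfrac12e^{-m-2}\sum_j\min\{1,(t_j-\tau_j)^2\}.\end{aligned}\tag{8}$$

The inequality holds because $-g''\ge e^{-m-2}$ on $[\tau_j-1,\tau_j+1]$, and each bracket grows as $t_j$ moves away from $\tau_j$.

Say that $D$ *exhibits a solution* if it has one disease from each block and $\sum_{i\in D}\sigma_i=T$. In that case $\sum_{i\in D}\{\theta_j\sigma_i\}$ lies in $[0,m)$ and is congruent to $\theta_jT$ modulo 1. For a suitable $h$ we then have $t_j=\tau_j$ for all $j$, and $\ln V(D)=K$.

We claim that every $D$ which does not exhibit a solution has $\ln V(D)\le K-4\kappa\rho$, whatever $h$ is. Let $\chi=\sum_{(\ell,X)\in D}(1+2^{\ell-m})$, which is a multiple of $2^{-m}$. If $\chi\le\chi^*$, then $|D|\le m$. There are three cases.

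1. If $\chi>\chi^*$, then $t_j\ge\chi^*+2^{-m}$, so $t_j-\tau_j\ge2^{-m-1}\ge1/U$ for all $j$.

2. If $\chi<\chi^*$, then $t_j\le\chi^*-2^{-m}+m/U$, so $\tau_j-t_j\ge2^{-m-1}\ge1/U$ for all $j$.

3. If $\chi=\chi^*$, then $\sum_{(\ell,X)\in D}2^\ell\equiv-1\pmod{2^m}$, so this sum has at least $m$ ones in binary. It has at most $m$ terms, so it must have exactly $m$ distinct terms. Thus $D$ has one disease from each block, and $z=\sum_{i\in D}\sigma_i-T$ satisfies $0<|z|\le Z$. Since $U(t_j-\tau_j)\equiv\theta_jz\pmod1$, we get $|t_j-\tau_j|\ge\|\theta_jz\|/U$.

In each case the last sum in Eq. (8) is at least $\rho/U^2$, which proves the claim.

Now round the $q_{ij}$ and $r_i$ to rationals, moving each $a_{ij}$ and $b_i$ by at most $\kappa\rho/(n(k+1))$. Since $0<b_i\le2k$, this takes polynomially many bits per number. The links stay in $[0.6,0.9]$. As $g'\le1$ on $[\ln2,\infty)$, each $\ln V(D)$ moves by at most $\kappa\rho$. For the suitable $h$, a $\kappa\rho$-best explanation of the rounded network therefore has unrounded value $\ln V\ge K-3\kappa\rho$. By the claim it exhibits a solution. ∎

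### The lower bound for fixed $k$

Given $\delta$ and $C$, let $\beta$ be supplied by Fact 1 for $\delta/4$, and fix $m>C/\beta$.

To prove Theorem 1(a), take $p=\lfloor Z^{1/k}\rfloor+1$ and $\theta_j=p^{-j}$. If $0<|z|\le Z$, there is a least $j\le k$ with $p^j\nmid z$, and for this $j$ we have $\|\theta_jz\|\ge1/p$. The separation is therefore $\rho=p^{-2}$.

Choose a rational $\varepsilon\in[\kappa\rho/2,\kappa\rho]$, so that $(k/\varepsilon)^{k/2}=O(Z)$. Run the supposed algorithm on the $m^k=O(1)$ networks and check its answers. This solves Subset Sum in time

$$Z^{1-\delta}\,2^{Cs/m}\,\mathrm{poly}(s,\log T)=O(T^{1-\delta/4}2^{\beta s}),$$

contrary to Fact 1.

Taking instead $k=1$ and $m=s$ gives $s$ networks of polynomial size. This proves the NP-hardness statement. Each of these networks is a single gate, and so is singly-connected.

### A matching scheme

We now prove Theorem 3, allowing some diseases to be declared present in advance. Adding a quadratic makes the objective convex, so that it can be carried as a short list of tangent planes. This representation is borrowed from max-plus methods in optimal control [Fleming & McEneaney 2000; Gaubert, McEneaney & Qu 2011].

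*Step 1:* Replace each $a_{ij}$ by $\min\{a_{ij},\ln(2k/\varepsilon)\}$. Any factor of Eq. (1) that changes remains at least $1-\varepsilon/2k\ge e^{-\varepsilon/k}$, so $\ln V$ falls by at most $\varepsilon$. Let $D^*$ be optimal for the modified network.

*Step 2:* For each $j$, guess the member of $D^*$ with the largest $a_{ij}$, call that value $A_j>0$, and declare the disease present. Delete every disease with $a_{ij}>A_j$ for some $j$. All $n^k$ guesses are tried, inconsistent ones are dropped, and the best outcome is kept.

Put $v_i=(a_{ij}/A_j)_j\in[0,1]^k$. Let $v_0$ be the sum of these vectors over the diseases declared present, and number the undecided diseases $1,\dots,n'$. Every sum of $v_0$ and some undecided $v_i$ lies in $[1,n]^k$.

*Step 3:* Let $G(x)=\sum_jg(A_jx_j)$ and $F(x)=G(x)+|x|^2/2$. By Eq. (4), the Hessian of $F$ lies between $0$ and the identity on $[1,\infty)^k$. List the tangent planes of $F$ at a grid of spacing $\sqrt{\varepsilon/k}$ in $[1,n]^k$, each labelled with the empty set. They lie below $F$ on $[1,\infty)^k$, and their maximum is within $\varepsilon$ of $F$ on $[1,n]^k$.

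*Step 4:* For $i=n',\dots,1$, add to the list, for each function $\varphi$ currently in it, the affine function

$$\varphi'(x)=\varphi(x+v_i)-v_i\cdot x-|v_i|^2/2-b_i.$$

Its label is that of $\varphi$ with $i$ added. After each $i$, prune the list so that its maximum falls by at most $\varepsilon/n$ on $[1,n]^k$.

*Step 5:* Return the label of the function that is largest at $v_0$, together with the declared diseases.

To verify the scheme, put $\hat\varphi(x)=\varphi(x)-|x|^2/2$. Then

$$\hat\varphi'(x)=\hat\varphi(x+v_i)-b_i.\tag{9}$$

By induction, a function with label $S$ satisfies $\hat\varphi(x)\le G(x+\sum_Sv_i)-\sum_Sb_i$ on $[1,\infty)^k$. So no function overstates the value of its label.

For the converse, let $S^*$ be the undecided part of $D^*$ and $x_i=v_0+\sum_{l\in S^*,\,l<i}v_l$. Downward induction with Eq. (9) shows that, after disease $i$ is processed, some listed function satisfies

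$$\hat\varphi(x_i)\ge G(x_{n'+1})-\sum_{l\in S^*,\,l\ge i}b_l-\varepsilon-(n'-i+1)\frac\varepsilon n.$$

Taking $i=1$ and counting Step 1, the answer is $3\varepsilon$-best. We run the scheme with $\varepsilon/3$.

It remains to describe the pruning. All slopes lie in $[-2n,2n]^k$. A function whose constant term is more than $4kn^2$ below the largest is never maximal on $[1,n]^k$, and is discarded. Regard the others as points (slope, constant) of $\mathbb R^{k+1}$. For $x\in[1,n]^k$, their inner products with $(x,1)$ span an interval of length at most $8kn^2$. A $\xi$-kernel with $\xi=\varepsilon/(8kn^3)$ therefore loses at most $\varepsilon/n$. For $k\ge2$, Fact 3 keeps the list at size $O((n^3/\varepsilon)^{k/2})$ and gives the stated cost.

For $k=1$, compute the upper envelope by sorting. The pairs ($x$, slope of a line maximal at $x$) form a monotone chain, which meets $O(\sqrt{n^3/\varepsilon})$ cells of a square grid of side $\sqrt{\varepsilon/n}$. Keep one line per cell. The loss is at most a difference of abscissas times a difference of slopes, hence at most $\varepsilon/n$.

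Finally, consider a singly-connected network with $n$ nodes, and pass Pearl's messages toward a root. Each message entry maximizes the conditional probability of one gate times the messages that the gate has received. If the child is false, this expression factors over the parents and is maximized exactly. If the child is true, it is a multiple of Eq. (1) with $k=1$, where $r_i$ is the ratio of the two entries sent by parent $i$. A parent whose value is fixed, or forced by a zero entry, is declared present or deleted.

Solve each such problem with accuracy $\varepsilon/n$ and store the assignment found. Every entry is then the value of an actual partial assignment, and by induction each gate behind it costs a factor of at most $e^{\varepsilon/n}$. Backtracking from the root gives an $\varepsilon$-best instantiation. This completes the proof of Theorem 3.

## 4. Illustrating the Single Gate

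The source of the exponent $1/2$ can be seen in a gate with $r_i=q_{i1}$ for all $i$. Here $V=Q(1-Q)$, so the best explanation is the set whose failure probabilities have product nearest to $\frac12$. A set with $Q=\frac12+z$ has $V=\frac14(1-4z^2)$. Demanding accuracy $\varepsilon$ thus makes the finding compare a subset product with a target to precision about $\sqrt\varepsilon$. If $k$ findings share the tolerance equally, each distinguishes about $\sqrt{k/\varepsilon}$ levels, and together they distinguish about $(k/\varepsilon)^{k/2}$.

Pearl's greedy procedure can err by much more than such small amounts. It begins with the diseases having $r_i\ge1$, and then repeatedly adds the one that increases $V$ most. For small $w>0$, consider this gate:

| Disease | $r_i$ | Link probability |
|---|---|---|
| $1$ | $1$ | $w^2$ |
| $2$ | $2w$ | $1/2$ |
| $3,\dots,n$ | $1-w$ | $w$ |

The procedure starts from $\{1\}$. It adds disease 2, since $V(\{1,2\})=w(1+w^2)$, whereas $V(\{1,i\})=w(1-2w^2+w^3)$ for $i\ge3$. Now $Q<\frac12$, so any further addition multiplies $V$ by less than $(1-w)(1+w)$, and the procedure stops. Yet $V(\{3,\dots,n\})=(n-2)w+O(w^2)$. As $w\to0$, this exceeds the greedy value by a factor tending to $n-2$.

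## 5. Coping with Many Findings

When $k$ grows, both arguments of Section 3 lose too much. The multipliers $p^{-j}$ may let an incorrect sum disturb essentially one finding, which gives no constant gap. The scheme pays a factor $N^{O(k)}$. We remove these losses in turn.

### Spreading the discrepancy

The following construction is a Minkowski–Hlawka averaging argument, carried out one coordinate at a time.

**Lemma 2.** *Fix $u\ge3$. Let $k\ge2u$ be a multiple of $u$, and let $Z\ge30^u$. Multipliers of $O(\log Z)$ bits each, with separation*

$$\rho=\frac{k\,Z^{-2/k}}{100\,u\,2^u},$$

*can be found deterministically in time $Z^{2/u}\mathrm{poly}(k,\log Z)$.*

*Proof.* By Bertrand's postulate there are $u$ distinct primes in $(Z^{1/u},2^uZ^{1/u}]$. Their product exceeds $Z$, so each $z$ in Eq. (5) is nonzero modulo one of them. For each of these primes $M$ we choose $k'=k/u$ multipliers of the form $a/M$.

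Put $p=10M^{1/k'}$. For $z\not\equiv0\pmod M$,

$$\frac1M\sum_{a=0}^{M-1}e^{-p^2\|az/M\|^2}\le\frac1M\sum_{l\in\mathbb Z}e^{-p^2l^2/M^2}\le\frac1M+\frac{\sqrt\pi}p\le0.36\,M^{-1/k'},\tag{10}$$

where we used $M\ge30$ and $k'\ge2$. Consider the potential

$$\Phi=\sum_{z=1}^{M-1}\exp\Big(-p^2\sum_\theta\|\theta z\|^2\Big),$$

with the inner sum running over the multipliers chosen so far for $M$. Initially $\Phi<M$.

By Eq. (10), trying all $a$ finds a next multiplier that multiplies $\Phi$ by at most $e^{-1}M^{-1/k'}$. The gap between $0.36$ and $e^{-1}$ allows the candidates to be evaluated with one percent relative error. After $k'$ choices we have $\Phi\le e^{-k'}$, so every $z\not\equiv0$ satisfies $\sum_\theta\|\theta z\|^2\ge k'/p^2$.

Since $M^{2/k'}\le2^uZ^{2/k}$, this is the stated separation. Each choice evaluates at most $M^2$ terms. ∎

To prove Theorem 1(b) and (c), write $\varepsilon(k)=\varepsilon_0\lceil k^\gamma\rceil$, with $\gamma=1$ in case (c), and let $y(k)=k/\varepsilon(k)$. Keep $\beta$ and $m$ as in Section 3, take $u=3$, and set

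$$\mu=\frac{\kappa}{100\,u\,2^u},\qquad\eta_0=\Big(\frac{\mu}{m^2}\Big)^{2/\delta},\qquad H(k)=\big(\mu\,y(k)\big)^{k/2}.$$

In both regimes $y(k)\ge1/\eta_0$ for all large $k$. Hence $\mu y(k)\ge4$ and $m^2\le\mu\,y(k)^{\delta/2}$.

We may assume that $Z$ is large. Let $k\ge2u$ be the least multiple of $u$ with $H(k)\ge Z$. Then $k$ is large, and $k=O(\log Z)$. The inequality $H(k)\ge Z$ says precisely that $\varepsilon(k)\le\kappa\rho$, with $\rho$ from Lemma 2. So Lemma 1 applies.

Since $\varepsilon(k)$ is nondecreasing, $y(k)/y(k-u)\le k/(k-u)$. Minimality of $k$ then gives

$$H(k)\le\big(e\mu\,y(k)\big)^{u/2}H(k-u)\le\mathrm{poly}(k)\,Z.\tag{11}$$

Apart from the factor $O(N^C)$, the $m^k$ calls to the supposed algorithm cost

$$m^k\,y(k)^{(1-\delta)k/2}\le\mu^{k/2}\,y(k)^{(1-\delta/2)k/2}\le H(k)^{1-\delta/2}.$$

Subset Sum is therefore solved in time

$$\big(Z^{2/3}+Z^{1-\delta/2}\,2^{Cs/m}\big)\,\mathrm{poly}(s,\log T)=O(T^{1-\delta/4}2^{\beta s}),$$

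contrary to Fact 1.

For the statement under ETH, take $\beta$ from Fact 2 and repeat the construction with $\gamma=0$, $m>C/\beta$ and $u>\max\{2,2/\beta\}$. Now $H(k)=k^{(1/2-o(1))k}$, so Eq. (11) gives $m^kk^{o(k)}=Z^{o(1)}$. The total time is $O(T^\beta2^{\beta s})$, a contradiction. This completes the proof of Theorem 1.

### Reducing the number of candidates

We turn to Theorem 2. The plan is to detect a good explanation by a *sum* over candidates, because sums factor as in Eq. (2). A Chebyshev polynomial will make one good candidate outweigh all the poor ones. This use of Chebyshev polynomials follows Valiant [2015] and Alman, Chan & Williams [2016], and Chan [2017] used it to halve accuracy exponents in fixed dimension. Here the dimension grows and the candidates are implicit. We need their number to have logarithm nearly linear in $k$, independently of $n$.

Lowering $c$ by at most a factor of two, assume that $1/c$ is an integer. Put

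$$\eta=\frac\varepsilon k,\qquad d=\Big\lceil\frac1c\ln\frac1{c\eta}\Big\rceil,\qquad\omega=\frac\eta d,\qquad\Gamma=\frac1c\Big\lceil\frac d\eta\Big\rceil.$$

Then $(1-c)^d\le c\eta$ and $d/\Gamma\le c\eta$. Round each $q_{ij}$ up to a multiple $\tilde q_{ij}$ of $1/\Gamma$. Every link still has $\tilde q_{ij}\le1-c$. Let $b_i^+=\max\{b_i,0\}$, and choose integer *costs* $w_i$ with $b_i^+\le\omega w_i\le b_i^++2\omega$.

An *option* is a pair $(i,J)$, where $J$ is a nonempty set of positive findings linked to disease $i$. Its *size* is $|J|$, its cost is $w_i$, and its *type* is $(J,(\tilde q_{ij})_{j\in J})$. Retain the $dk$ cheapest options of each type, or all of them if there are fewer.

A *selection* $S$ is a set of retained options with distinct diseases and total size at most $dk$. Let $w(S)$ be its total cost, and let $Q_j(S)$ be the product of $\tilde q_{ij}$ over its options with $j\in J$. Call $S$ *complete* if every positive finding occurs in one of its options. In that case $Q_j(S)\le1-c$ for all $j$.

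There are at most $(k\Gamma)^t$ types of size $t$. Hence there are at most $A^t$ retained options of that size, where $A=dk^2\Gamma$. The number of selections is at most

$$(2A)^{dk}\prod_{(i,J)\text{ retained}}\big(1+(2A)^{-|J|}\big)\le(2A)^{dk}\exp\Big(\sum_{t\ge1}2^{-t}\Big)<W,\qquad W=3(2A)^{dk}.\tag{12}$$

Define

$$L(S)=\sum_{j=1}^k\sum_{t=1}^d\frac{Q_j(S)^t}t\in[0,dk],\qquad f(S)=L(S)+\omega\,w(S).$$

For complete $S$, the tail of the logarithmic series gives

$$0\le-\sum_j\ln\big(1-Q_j(S)\big)-L(S)\le\frac{k(1-c)^d}c\le\varepsilon.\tag{13}$$

Let $D_0=\{i:r_i\ge1\}$ and $V_0=\prod_{i\in D_0}r_i$. Let $D(S)$ consist of $D_0$ and the diseases of $S$.

**Lemma 3.** *Every complete selection satisfies $\ln V(D(S))\ge\ln V_0-f(S)-\varepsilon$. Some complete selection $S^*$ satisfies $f(S^*)\le\ln(V_0/V^*)+3\varepsilon$.*

*Proof.* The first statement follows from $Q_j(D(S))\le Q_j(S)$, from $b_i^+\le\omega w_i$, and from Eq. (13).

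For the second, let $D^*$ be optimal. For each positive finding, mark $d$ of its links from $D^*$, or all of them if there are fewer. There is at least one, since $V^*>0$. Grouped by disease, the marked links form at most $dk$ options, of total size at most $dk$.

Replace each unretained option in turn by a retained one of the same type whose disease is not otherwise in use. One exists, because that type has $dk$ retained options with distinct diseases. The cost does not rise. We obtain a complete selection $S^*$ with

$$\omega\,w(S^*)\le\sum_{i\in D^*}b_i^++2\varepsilon.$$

For each $j$ we have $Q_j(S^*)\le Q_j(D^*)+c\eta$. If all links into $j$ from $D^*$ were marked, this holds because the rounding error is at most $d/\Gamma$. Otherwise it holds because $Q_j(S^*)\le(1-c)^d$.

Since $1-Q_j(S^*)\ge c$, it follows that $1-Q_j(D^*)\le(1+\eta)(1-Q_j(S^*))$. By Eq. (13),

$$L(S^*)\le-\sum_j\ln\big(1-Q_j(D^*)\big)+\varepsilon.$$

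Add the last two displays and use $\ln V^*\le\ln V_0-\sum_{i\in D^*}b_i^++\sum_j\ln(1-Q_j(D^*))$. ∎

### Maximizing by summation

Let $\mathcal T_R$ be the Chebyshev polynomial of degree

$$R=\big\lceil\omega^{-1/2}\log_2(2W/c^k)\big\rceil.$$

On $[0,1]$ we have $|\mathcal T_R|\le1$. For $x\ge1+\omega$, since $\omega\le1$,

$$\mathcal T_R(x)\ge\tfrac12\big(x+\sqrt{x^2-1}\big)^R\ge\tfrac12(1+\sqrt\omega)^R\ge2^{R\sqrt\omega-1}\ge W/c^k.$$

For a threshold $h\ge0$, give each selection the nonnegative score

$$\Psi_h(S)=\prod_{j=1}^k\big(1-Q_j(S)\big)\cdot\mathcal T_R\Big(1+\frac{h+\varepsilon-L(S)}{dk}\Big)^2.\tag{14}$$

The score vanishes if $S$ is incomplete, and it is at most 1 if $L(S)\ge h+\varepsilon$. Because $\varepsilon/dk=\omega$, it exceeds $W$ if $S$ is complete and $L(S)\le h$.

The scheme performs the following steps for every multiple $h$ of $\varepsilon$ in $[0,dk+\varepsilon]$ and every integer $B$ in $[0,dk\max_iw_i]$.

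*Step 1:* Expand Eq. (14) in the monomials $Q^\nu=\prod_jQ_j^{\nu_j}$.

*Step 2:* Sum each monomial over all selections of cost $B$. This sum is the total of the coefficients of $X^BY^t$, for $t\le dk$, in

$$\prod_{i=1}^n\Big(1+\sum_{J:\,(i,J)\text{ retained}}X^{w_i}Y^{|J|}\prod_{j\in J}\tilde q_{ij}^{\,\nu_j}\Big),\tag{15}$$

with the convention $0^0=1$. The monomial $\nu=0$ counts these selections. If there are any, we obtain their average score.

*Step 3:* For $i=1,\dots,n$, commit disease $i$ to one of its retained options or to none. Among the commitments consistent with some selection of cost $B$, choose one that maximizes the conditional average score. A commitment replaces one factor of Eq. (15) by one of its terms, so Step 2 computes these averages. The average never falls. We end with a selection $S$ of cost $B$ whose score is at least the initial average.

Among all the sets $D(S)$ produced, return the one with the largest $V$.

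To prove correctness, consider $B=w(S^*)$ and the threshold with $L(S^*)\le h<L(S^*)+\varepsilon$. Then $\Psi_h(S^*)>W$, so by Eq. (12) the average score exceeds 1. The selection $S$ found in Step 3 is therefore complete and has $L(S)<h+\varepsilon$. Hence $f(S)<f(S^*)+2\varepsilon$, and Lemma 3 gives $\ln V(D(S))\ge\ln V^*-6\varepsilon$. We run the scheme with $\varepsilon/6$.

To bound the time, note that $d\le\Lambda^{O(1)}$ and $\log(2W/c^k)\le k\Lambda^{O(1)}$. The *total* degree of Eq. (14) in $Q_1,\dots,Q_k$ is thus at most

$$E=k+2Rd\le k\,\eta^{-1/2}\Lambda^{O(1)}.$$

The number of monomials is at most

$$\binom{E+k}k\le\Big(\frac{e(E+k)}k\Big)^k\le(k/\varepsilon)^{k/2}\,\Lambda^{O(k)}.\tag{16}$$

Step 1 is done by Horner's rule, with $2R+k$ multiplications by polynomials of at most $dk+1$ terms. Each evaluation of Eq. (15) costs $2^k\mathrm{poly}(N,1/\varepsilon,\Lambda)$, and Step 3 repeats Step 2 at most $n2^k$ times. The number of pairs $(h,B)$, and the lengths of all the rationals involved, are $\mathrm{poly}(N,1/\varepsilon,\Lambda)$. Since $\Lambda\ge2$, multiplying these factors by Eq. (16) proves Theorem 2.

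Two gaps remain. For growing $k$, the upper bound needs link probabilities that are not too small, and we do not know whether arbitrarily weak links raise the exponent. In regime (c), the factor $(\log k)^{O(k)}$ also keeps Theorem 2 from meeting the lower bound.

Eqs. (2) and (15) show where the two tasks part. Both reduce inference to products over diseases. Updating needs only the $2^k$ products in which each finding appears at most once. Our scheme for revision within a constant factor uses products in which a finding appears, on average, up to about $\sqrt k$ times. Under SETH, and for links bounded away from zero, no method can improve the leading exponent that results.
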